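# All-Relevant Feature Selection with Ternary Features Can Require Exponentially Many Moments

Claude

*Autonomous unpublished manuscript*

**Abstract.** A feature is relevant if it is informative about the label given some subset of the other features. Hinder, Brinkrolf, and Hammer proposed to find such features by applying least-squares selection to the first few powers, or other transformations, of the label. We ask how many are needed when the label is square integrable and Gaussian given all $p$ features. We prove that two moments find every relevant feature if the features are all binary or are jointly Gaussian. For features with $q\ge3$ values, we construct strictly positive distributions that require $2(q-1)^{p-1}$ moments. This is optimal for $p\in\{2,3\}$, and fewer than $2q^{p-1}$ moments suffice for every $p\ge2$. Exponential growth persists for constant noise variance and arbitrary transformations: for odd $p\ge3$, there is a regression function of $p$ ternary features for which exactly $2^{(p-1)/2}-1$ transformations are needed to cover all feature distributions. In particular, the claim that the conditional mean suffices under additive Gaussian noise is false for weak relevance.

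**Keywords:** Feature selection · Weak relevance · Higher moments · Gaussian mixtures · Lower bounds

## 1 Introduction

Feature selection for regression is usually driven by the mean squared error (MSE), so it overlooks features that change the distribution of the label but not its mean. To repair this, Hinder, Brinkrolf, and Hammer [4] replace the label $Y$ by $(Y,Y^2,\dots,Y^d)$ or by another vector of transformations. Under Carleman's condition, they show that every relevant feature is found for some $d$, but they give no bound on $d$. Their experiments use $d=5$.

Their motivating model is a regression with Gaussian noise, in which the posterior is determined by two moments. One may therefore expect $d=2$ to be enough, and for constant noise variance [4, Corollary 2] asserts that $d=1$ is. However, relevance also involves conditioning on subsets of the features, and the label is then a mixture of Gaussians. Distinct mixtures can share many moments. On the other hand, each of the $p$ features is tested against $2^{p-1}$ subsets, and a single successful test reveals it. It is not clear beforehand which effect prevails.

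In this work, we show that the answer depends on the type of the features. For binary features, and for jointly Gaussian features, two moments find every relevant feature (Theorem 1). For ternary features, $2^p$ moments can be necessary, even if the feature distribution is strictly positive (Theorem 3). With constant noise variance and odd $p$, no family of fewer than $2^{(p-1)/2}-1$ transformations works for all ternary feature distributions, and randomly drawn families detect only an exponentially small signal unless they are exponentially large (Theorem 4). Upper bounds (Theorem 2) show that both constructions are exactly optimal relative to the number of distinct posteriors. All statements concern exact conditional expectations, so the obstruction does not disappear with more data.

The remainder is structured as follows. We fix the regression model (Sect. 2) and the notions of relevance (Sect. 3), and review the closest earlier results (Sect. 4). We then prove the upper bounds (Sect. 5) and the lower bounds (Sect. 6), apply them to existing methods (Sect. 7), and state what remains open (Sect. 8).

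## 2 Regression with Gaussian Noise

Let $\mathbf X=(X_1,\dots,X_p)$ be the features. We write $X_R$ for the features with index in $R$, and $C_i=\{1,\dots,p\}\setminus\{i\}$. Unless stated otherwise, the label is square integrable and satisfies

$$Y=f(\mathbf X)+\sigma(\mathbf X)\,\varepsilon, \tag{1}$$

where $\sigma>0$ and $\varepsilon\sim\mathcal N(0,1)$ is independent of $\mathbf X$. The posterior depends on $\mathbf X$ only through $\Theta=(f(\mathbf X),\sigma(\mathbf X))$. We write $\mathcal N(t,v)$ for the normal distribution with mean $t$ and variance $v$.

The features are *$q$-ary* if each takes values in $\{0,\dots,q-1\}$. Their distribution is *strictly positive* if all $q^p$ combinations have positive probability. This is a standard regularity assumption in the theory of feature relevance [8]. Our lower bounds satisfy it, and our upper bounds do not need it.

## 3 Feature Relevance

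We first recall the two notions of relevance compared in [4], and then extend the second to vectors of transformations.

### 3.1 Relevance and $\mathbb E$-Relevance

**Definition 1 ([4,6]).** *A feature $X_i$ is* relevant *if $Y\not\perp\!\!\!\perp X_i\mid X_R$ for some $R\subseteq C_i$. It is* $\mathbb E$-relevant *if $\mathbb E[Y\mid X_R,X_i]\ne\mathbb E[Y\mid X_R]$ with positive probability for some $R\subseteq C_i$. In both cases the relevance is* strong *if $R=C_i$ works, and* weak *otherwise.*

The *all-relevant problem* asks for all relevant features, including the weakly relevant ones. These matter when the goal is interpretation, or when other features may be unavailable at prediction time.

### 3.2 Relevance under Label Transformations

Let $\Phi=(\varphi_1,\dots,\varphi_d)$ be a vector of measurable real functions such that $\Phi(Y)$ is integrable. The main example is $M_d(y)=(y,\dots,y^d)$. We call $\Phi$ *admissible* if it is square integrable under every normal distribution. This covers all polynomials and all bounded measurable functions.

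**Definition 2.** *A feature is* $\Phi$-relevant *if it is $\mathbb E$-relevant to some $\varphi_k(Y)$. We say that $\Phi$* misses *a feature that is relevant but not $\Phi$-relevant. For $q,p\ge2$, let $D(q,p)$ be the least $d$ such that $M_d$ misses no feature in any model (1) with $p$ $q$-ary features.*

In model (1), $\mathbb E[M_2(Y)\mid\mathbf X]$ determines $\Theta$. Hence, if $X_i$ is not $M_2$-relevant, then $\Theta$ is almost surely a function of $X_{C_i}$. In particular, $M_2$ never misses a strongly relevant feature.

For a quantitative version, we use the largest relative decrease in MSE that the feature can bring:

$$\Gamma_i(\Phi)=\sup_{\varphi\in\operatorname{span}\Phi}\ \max_{R\subseteq C_i}\ \frac{\mathbb E\big[(\mathbb E[\varphi(Y)\mid X_R,X_i]-\mathbb E[\varphi(Y)\mid X_R])^2\big]}{\operatorname{Var}\varphi(Y)}.$$

Here $\Phi(Y)$ is square integrable and $0/0=0$. Then $\Gamma_i(\Phi)\in[0,1]$, and it is positive exactly when $X_i$ is $\Phi$-relevant.

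## 4 Earlier Results

Three lines of work bear on our question.

**Moment Feature Relevance [4]** is the method that selects the $\Phi$-relevant features, where $\Phi$ consists of monomials, Legendre polynomials, or Fourier modes. Apart from the results quoted in the introduction, [4, Corollary 3] shows for bounded labels that matching many conditional moments forces the conditional quantile functions to be close in $L^1$. That bound is an approximation statement. It does not say when the selected set of features is correct.

**Moments of Gaussian Mixtures** are well studied for a single pair of mixtures. Kalai, Moitra, and Valiant [5] proved that a non-trivial linear combination of $n$ univariate normal densities with pairwise distinct variances has at most $2n-2$ real zeros. The following consequence is their moment argument, as also used in [7].

**Lemma 1.** *If a linear combination of $n$ distinct non-degenerate normal distributions has vanishing moments of orders $0,\dots,2n-2$, then all its coefficients are zero. If the variances are equal, the orders $0,\dots,n-1$ suffice.*

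*Proof.* Suppose some coefficient is non-zero. The density $h$ of the combination is analytic. It is not identically zero, since one term dominates all others as $y\to\infty$. Sign changes survive a small perturbation of the variances, so $h$ has at most $2n-2$ of them. Hence there is a non-zero polynomial $P$ of degree at most $2n-2$ with $Ph\ge0$. Then $\int Ph>0$, a contradiction.

For equal variances, the $k$-th moment of $\mathcal N(t,v)$ is a monic polynomial of degree $k$ in $t$, so the claim reduces to the invertibility of a Vandermonde matrix. ∎

Conversely, Gauss–Hermite quadrature is a standard way to produce mixtures with many matching moments, see Wu and Yang [11]. We use it in Theorem 3. In our setting, these results address one conditioning set $R$. The new task is to defeat all conditioning sets at once while using only logarithmically many features of bounded range.

**Binary and Gaussian Distributions** satisfy an independence rule known as weak transitivity [9]. Geiger and Heckerman [3] showed that, in a strictly positive binary or a regular Gaussian distribution, two variables that are independent given every subset of the others belong to two independent blocks of variables. Applied to a Bernoulli surrogate of the label, this yields the binary case of Theorem 1 for strictly positive distributions. Our proof builds on the idea of weak transitivity, but it needs no positivity, and in the Gaussian case it allows an arbitrary nonlinear label.

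## 5 On the Number of Moments That Suffice

We begin by showing that additive Gaussian noise alone does not make the two notions of relevance agree.

*Example 1.* Let $X_1$ be uniform on $\{-1,0,1\}$, $X_2=|X_1|$, and $Y=X_1+\varepsilon$. Then $\mathbb E[Y\mid X_2]=0$ and $\mathbb E[Y\mid X_1,X_2]=X_1$, so $X_2$ is not $\mathbb E$-relevant. But $\mathbb E[Y^2\mid X_2]=1+X_2$, so $X_2$ is weakly relevant.

Thus [4, Corollary 2] fails for weak relevance, although it is correct for strong relevance. For two classes of features it can be repaired, and this does not require Gaussian noise.

**Theorem 1.** *Let the features be all binary, with any joint distribution, or jointly Gaussian, with any covariance matrix. Let $G$ be an integrable $\mathbb R^d$-valued function of $\mathbf X$ such that*

$$\mathbb E[G\mid X_R,X_i]=\mathbb E[G\mid X_R]\quad\text{for all }R\subseteq C_i. \tag{2}$$

*Then $G\perp\!\!\!\perp X_i\mid X_R$ for all $R\subseteq C_i$.*

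*Proof.* Write $G_R=\mathbb E[G\mid X_R]$. By (2), $G=G_{C_i}$ almost surely.

*Binary features.* Property (2) is preserved if we condition on a value of $X_R$, $R\subseteq C_i$, and drop these features. It therefore suffices to prove $G\perp\!\!\!\perp X_i$, which we do by induction on $p$. There is nothing to prove if $G$ is constant, which includes the case $p=1$.

Otherwise, let $T\subseteq C_i$ be inclusion-minimal such that $G_T$ is not constant, and put

$$u(x)=\mathbb E\big[(G-\mathbb EG)\,\mathbf 1\{X_T=x\}\big],\qquad x\in\{0,1\}^T.$$

Let $x,x'$ differ only in coordinate $j$. Since $G_{T\setminus\{j\}}$ is constant, $u(x')=-u(x)$. The cube is connected and $u$ is not identically zero, so $u$ vanishes nowhere. Consequently, every $x$ has positive probability, and $G_T(x)\ne G_T(x')$ for all such neighbors.

Let $\pi(x)=\mathbb P(X_i=1\mid X_T=x)$. By (2) for $T$ and $T\setminus\{j\}$, the covariance of $G$ and $X_i$ vanishes given $X_T=x$, given $X_T=x'$, and given $X_T\in\{x,x'\}$. The law of total covariance yields

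$$\big(G_T(x)-G_T(x')\big)\big(\pi(x)-\pi(x')\big)=0 .$$

Thus $\pi$ is constant, and $X_i\perp\!\!\!\perp X_j$ for any $j\in T$. By induction, $G\perp\!\!\!\perp X_i\mid X_j$. Together these statements give $G\perp\!\!\!\perp X_i$.

*Gaussian features.* We first show that, for $S\subseteq C_i$ and $j\in C_i\setminus S$,

$$\operatorname{Cov}(X_i,X_j\mid X_S)\neq0\quad\Longrightarrow\quad G_{S\cup\{j\}}=G_S. \tag{3}$$

Let $h(X_S,X_j)$ be a component of $G_{S\cup\{j\}}-G_S$. By (2) for $S\cup\{j\}$ and $S$, we have $\mathbb E[h\mid X_S,X_i]=0$. Given $X_S=x$, both $X_i$ and $X_j$ are non-degenerate normal variables. Given also $X_i=z$, the distribution of $X_j$ is $\mathcal N(a(x)+bz,v)$ with $b\neq0$ and $v\ge0$. Hence, for almost every $x$, the function $h(x,\cdot)$ is integrable with integral zero under $\mathcal N(t,v)$ for Lebesgue-almost every $t$.

If $v=0$, this says that $h(x,\cdot)=0$ almost everywhere. If $v>0$, the two-sided Laplace transform of $s\mapsto h(x,s)e^{-s^2/(2v)}$ converges absolutely and vanishes at almost every, and hence every, real point. The same conclusion follows, which proves (3).

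Now fix $R\subseteq C_i$, and choose a maximal $S$ with $R\subseteq S\subseteq C_i$ and $X_i\perp\!\!\!\perp X_S\mid X_R$. It suffices to show $G=G_S$. Suppose this fails, and let $T\subseteq C_i\setminus S$ be minimal with $G_{S\cup T}\neq G_S$. Write

$$X_i=\alpha(X_S)+\sum_{j\in T}\beta_jX_j+\eta,$$

with $\alpha$ affine and $\eta$ independent of $X_{S\cup T}$. Fix $j\in T$ and put $S'=(S\cup T)\setminus\{j\}$. By minimality, $G_{S'\cup\{j\}}\ne G_{S'}$. Therefore $\operatorname{Var}(X_j\mid X_{S'})>0$, and (3) gives

$$0=\operatorname{Cov}(X_i,X_j\mid X_{S'})=\beta_j\operatorname{Var}(X_j\mid X_{S'}).$$

So all $\beta_j$ vanish and $X_i\perp\!\!\!\perp X_T\mid X_S$. This implies $X_i\perp\!\!\!\perp X_{S\cup T}\mid X_R$, contradicting the maximality of $S$. ∎

**Corollary 1.** *Let the features be all binary or jointly Gaussian, and let $Y$ be any label whose posterior is a measurable function of $\mathbb E[\Phi(Y)\mid\mathbf X]$. Then $\Phi$ misses no feature. In model (1), this applies to $M_2$, and to $M_1$ if $\sigma$ is constant.*

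*Proof.* If $X_i$ is not $\Phi$-relevant, then $G=\mathbb E[\Phi(Y)\mid\mathbf X]$ satisfies (2). For bounded $h$, the variable $\mathbb E[h(Y)\mid\mathbf X]$ is a function of $G$. Theorem 1 thus gives $\mathbb E[h(Y)\mid X_R,X_i]=\mathbb E[h(Y)\mid X_R]$ for all $R\subseteq C_i$. ∎

For larger alphabets, we bound the number of mixture components that can take part in a dependence which disappears under further conditioning.

**Lemma 2.** *Let $\Theta$ be a function of $m\ge2$ $q$-ary variables $X_1,\dots,X_m$, and let $Z$ be bounded. Suppose that $\mathbb E[Z\mid\Theta]$ is not constant and that $Z\perp\!\!\!\perp\Theta\mid X_j$ for $j=1,2$. Then $\Theta$ takes at most $((q-1)^2+1)q^{m-2}$ values with positive probability.*

*Proof.* Put $r_j=\mathbb E[Z\mid X_j]$ for $j=1,2$, so that $\mathbb E[Z\mid\Theta]=\mathbb E[r_j\mid\Theta]$. Choose $c$ strictly between the extreme values of $\mathbb E[Z\mid\Theta]$ and different from all values of $r_1$ and $r_2$. Then $s_j=\operatorname{sign}(r_j-c)$ is a function of $X_j$ that takes both signs. We set it to $-1$ on symbols of probability zero. If $s_j=1$ on $a_j$ symbols, then $1\le a_j\le q-1$, and the number of pairs of symbols with $s_1=s_2$ is

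$$a_1a_2+(q-a_1)(q-a_2)\le(q-1)^2+1 .$$

For every value $\theta$ of positive probability,

$$\mathbb E[(s_1+s_2)(Z-c)\mid\Theta=\theta]=\mathbb E\big[|r_1-c|+|r_2-c|\;\big|\;\Theta=\theta\big]>0 .$$

Hence $\theta$ is attained at a point with $s_1=s_2$. There are at most $((q-1)^2+1)q^{m-2}$ such points. ∎

**Theorem 2.** *Consider model (1).*

*(a) If $\Theta$ takes $n\geq2$ values, then $M_{2n-2}$ misses no feature. If in addition $\sigma$ is constant, then $M_{n-1}$ misses no feature.*

*(b) We have $D(q,p)\le2N-2$, where $N=q$ for $p=2$ and $N=((q-1)^2+1)q^{p-3}$ for $p\ge3$.*

*Proof.* (a) The distributions of $Y$ given $(X_R,X_i)$ and given $X_R$ are mixtures of the same $n$ normal distributions. Apply Lemma 1 to their difference.

(b) Note that $N\ge q\ge2$. Suppose that $M_{2N-2}$ misses $X_i$. Then $\Theta$ is a function of $X_{C_i}$. Since $X_i$ is relevant, $\Theta\not\perp\!\!\!\perp X_i\mid X_R$ for some $R\subseteq C_i$. Take a maximal such $R$, and condition from now on on a value of $X_R$ under which $\Theta$ and $X_i$ are dependent.

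Now $\Theta$ is a non-constant function of the $m\le p-1$ features indexed by $C_i\setminus R$. By maximality, $\Theta\perp\!\!\!\perp X_i\mid X_j$ for each of them. Choose $z$ such that $Z=\mathbf 1\{X_i=z\}$ is not independent of $\Theta$. Then $\Theta$ takes at most $N$ values, trivially if $m=1$ and by Lemma 2 otherwise. The distributions of $Y$ with and without the condition $X_i=z$ therefore differ by a non-trivial combination of at most $N$ normal distributions. Their moments agree up to order $2N-2$, contradicting Lemma 1. ∎

## 6 On the Number of Moments That Are Necessary

In both constructions below, the last feature is dependent on the label but becomes independent of it given any non-empty set of other features. Only the test with $R=\emptyset$ remains, and it can be defeated by matching moments.

### 6.1 Dependent Noise

**Theorem 3.** *Let $q,p\ge2$.*

*(a) For every $1\le n\le(q-1)^{p-1}$, there is a model (1) with $p$ strictly positive $q$-ary features in which $\Theta$ takes $n+1$ values and $M_{2n-1}$ misses $X_p$.*

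*(b) Every admissible $\Phi$ with fewer than $(q-1)^{p-1}$ components misses $X_p$ in some model (1) with $p$ strictly positive $q$-ary features.*

*Proof.* Write $X'=X_{C_p}$ and $B=\{1,\dots,q-1\}^{p-1}$. Let $n\le|B|$, and take distinct nodes $t_1,\dots,t_n$ and positive weights $w_1,\dots,w_n$ of sum one, to be specified later. Fix a surjection $\iota:B\to\{1,\dots,n\}$. Give $X'$ a strictly positive distribution with $\mathbb P(\iota(X')=k\mid X'\in B)=w_k$, and set

$$Y=\begin{cases}t_{\iota(X')}+\varepsilon/\sqrt2,&X'\in B,\\ \varepsilon,&X'\notin B.\end{cases}$$

Let $\rho_0\ne\rho_1$ be strictly positive distributions on $\{0,\dots,q-1\}$. Given $X'$, draw $X_p$ from $\rho_1$ if $X'=(0,\dots,0)$, and from $\rho_0$ otherwise. The distribution of $\mathbf X$ is strictly positive.

Condition on $X_R=x_R$ with $\emptyset\ne R\subseteq C_p$. If $x_R$ contains a zero, then $X'\notin B$ and $Y=\varepsilon$. If it contains no zero, then $X'\ne0$, so $X_p$ has distribution $\rho_0$ independently of $(X',\varepsilon)$. In both cases $Y$ and $X_p$ are conditionally independent.

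For $R=\emptyset$, put $Q=\sum_kw_k\,\mathcal N(t_k,\tfrac12)$ and $\alpha=\mathbb P(X'=0)$. The distribution of $Y$ given $X_p=z$ is

$$b_zQ+(1-b_z)\,\mathcal N(0,1),\qquad b_z=\frac{\mathbb P(X'\in B)}{1-\alpha+\alpha\rho_1(z)/\rho_0(z)}.$$

Here $b_z$ is not constant in $z$, and $Q\ne\mathcal N(0,1)$ by Lemma 1. So $X_p$ is relevant, and $\Phi$ misses it whenever

$$\int\Phi\,\mathrm dQ=\int\Phi\,\mathrm d\mathcal N(0,1). \tag{4}$$

For (a), use the $n$-point Gauss quadrature of $\mathcal N(0,\frac12)$. It has distinct nodes and positive weights, and it is exact for polynomials of degree at most $2n-1$ [10]. Convolution with $\mathcal N(0,\frac12)$ preserves the equality of these moments, which gives (4) for $M_{2n-1}$.

For (b), let $\Psi(t)=\int\Phi\,\mathrm d\mathcal N(t,\frac12)\in\mathbb R^d$. The right-hand side of (4) is the mean of $\Psi$ under $\mathcal N(0,\frac12)$, so it lies in the convex hull of $\Psi(\mathbb R)$. By Carathéodory's theorem, it is a convex combination of at most $d+1\le|B|$ points $\Psi(t_k)$. These nodes and weights give (4). ∎

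Part (a) shows that the first bound in Theorem 2(a) is exact for every number of posteriors, and that logarithmically many ternary features attain it. Combining it with Corollary 1 and Theorem 2(b) gives the following.

**Corollary 2.** *For all $q,p\ge2$,*

$$2(q-1)^{p-1}\le D(q,p)<2q^{p-1}.$$

*The lower bound is the exact value if $q=2$ or $p\le3$.*

### 6.2 Independent Noise

The preceding construction compares a mixture with a single Gaussian of larger variance. For constant noise variance we need two rich mixtures instead. The next lemma supplies them: it takes an arbitrary strictly positive joint distribution of a bit and a word of length $m$, and hides their dependence behind $2m$ ternary features.

Define $\omega:\{0,1,2\}^2\to\{1,2\}$ by letting $\omega(u,v)$ be the first non-zero entry of $(u,v,1)$.

**Lemma 3.** *Let $(H_0,W)$ have a strictly positive distribution on $\{0,1\}\times\{1,2\}^m$, and let $0<\delta<1/3$. One can generate ternary variables $X_1,\dots,X_{2m}$ and a bit $H$, with strictly positive joint distribution, such that:*

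*(i) $W_t=\omega(X_{2t-1},X_{2t})$ for all $t$;*

*(ii) $\mathbb P(H=1\mid H_0,W)=a+bH_0$ for constants $a$ and $b>0$, and $\mathbb P(H\ne H_0)\le4m\delta$;*

*(iii) $H\perp\!\!\!\perp W\mid X_R$ for every non-empty $R\subseteq\{1,\dots,2m\}$.*

*Proof.* We pass the bit through $m$ stages. Stage $t$ uses fresh randomness to draw a triple $(U_t,V_t,E_t)$ as follows, where $w=W_t$.

| State | $(U_t,V_t,E_t)$ | Probability |
|---|---|---|
| $H_{t-1}=0$ | $(0,w,0)$ | $1$ |
| $H_{t-1}=1$ | $(w,0,1)$ | $1-3\delta$ |
| $H_{t-1}=1$ | $(w,1,0)$, $(w,2,0)$, $(2w-2,0,0)$ | $\delta$ each |

The new state $H_t$ is $E_t$, flipped independently with probability $\delta$. Put $(X_{2t-1},X_{2t})=(U_t,V_t)$ and $H=H_m$. Let $\mathcal F_t$ be generated by $H_0$, $W$, and the first $t$ stages.

Property (i) can be read off the table. Every pair $(u,v)$ occurs with positive probability when $w=\omega(u,v)$: from state $0$ if $u=0\ne v$, and from state $1$ otherwise. Every value of $(H_0,W)$ is possible, and the flips allow every sequence of states. This proves strict positivity.

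Next,

$$\mathbb P(H_t=1\mid\mathcal F_{t-1})=\delta+(1-2\delta)(1-3\delta)H_{t-1}. \tag{5}$$

Iterating (5) gives the first part of (ii). The second holds because each stage changes the state with probability at most $4\delta$.

For (iii), the table gives, with $\kappa=(1-3\delta)/(1-2\delta)$,

$$\begin{aligned}
\mathbb P(E_t=1\mid\mathcal F_{t-1},U_t)&=\tfrac{1-3\delta}{1-\delta}\,\mathbf 1\{U_t=1\}+(1-3\delta)\,\mathbf 1\{U_t=2\},\\
\mathbb P(E_t=1\mid\mathcal F_{t-1},V_t)&=\kappa\,\mathbf 1\{V_t=0\},\\
\mathbb P(E_t=1\mid\mathcal F_{t-1},U_t,V_t)&=\big(\mathbf 1\{U_t=1\}+\kappa\,\mathbf 1\{U_t=2\}\big)\mathbf 1\{V_t=0\}.
\end{aligned}$$

Each right-hand side depends only on the observed features of stage $t$.

Let $t$ be the last stage that contributes a feature to $X_R$. By (5) for the later stages, $\mathbb P(H=1\mid\mathcal F_{t-1},U_t,V_t,E_t)$ is an affine function of $E_t$ with constant coefficients. The features of $X_R$ from earlier stages are $\mathcal F_{t-1}$-measurable. The three identities therefore show that $\mathbb P(H=1\mid\mathcal F_{t-1},X_R)$ is a function of $X_R$. Since $W$ is $\mathcal F_{t-1}$-measurable, (iii) follows. ∎

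Now fix $m\ge1$, $p=2m+1$, $n=2^m$, and a constant $\sigma>0$. Consider the regression

$$Y=f(\mathbf X)+\sigma\varepsilon,\qquad f(x)=\sum_{t=1}^m2^{t-1}\big(\omega(x_{2t-1},x_{2t})-1\big). \tag{6}$$

Let $\mathcal P$ be the set of strictly positive ternary feature distributions under which $f(\mathbf X)$ is uniform on $\{0,\dots,n-1\}$. The distribution of $Y$ is the same throughout $\mathcal P$. The transformations in the next theorem may thus be chosen with full knowledge of the regression function, the noise, and the distribution of the label.

**Theorem 4.** *Consider model (6), and let $\gamma>0$.*

*(a) For every admissible $\Phi$ with $d\le n-2$ components, there is a distribution in $\mathcal P$ under which $\Phi$ misses $X_p$. In contrast, $M_{n-1}$ misses no feature under any distribution.*

*(b) For every randomly drawn admissible $\Phi$ with $d$ components, there is a fixed distribution in $\mathcal P$ under which $X_p$ is relevant and $\mathbb E_\Phi[\Gamma_p(\Phi)]\le d/(n-1)$.*

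*In both cases the distribution can be chosen such that $|\mathbb P(X_p\ne0)-\frac12|\le\gamma$ and the bit $\mathbf 1\{X_p\ne0\}$ can be predicted from $Y$ with error probability at most*

$$e^{-1/(8\sigma^2)}+\gamma+\frac{d+1}{2n}.$$

*In case (b), the last term can be omitted.*

*Proof.* We associate a distribution in $\mathcal P$ with each non-zero $c=(c_0,\dots,c_{n-1})\in[-1,1]^n$ satisfying $\sum_jc_j=0$. Fix $0<\delta<1/3$ with $5m\delta\le\gamma$. Let $W$ be uniform on $\{1,2\}^m$, put $J=\sum_t2^{t-1}(W_t-1)$, and let

$$\mathbb P(H_0=1\mid J=j)=\tfrac12\big(1+(1-\delta)c_j\big).$$

Then $H_0$ is a fair bit. Apply Lemma 3. Set $X_p=0$ if $H=0$, and draw $X_p$ uniformly from $\{1,2\}$ otherwise. Take $\varepsilon$ independent of all these variables. By (i), $f(\mathbf X)=J$, so the feature distribution belongs to $\mathcal P$.

By (iii), $Y\perp\!\!\!\perp X_p\mid X_R$ for every non-empty $R\subseteq C_p$. Since $c$ is not constant, (ii) shows that $H$ and $J$ are dependent. By Lemma 1, so are $X_p$ and $Y$, and hence $X_p$ is relevant.

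Property (ii) also gives $Y\perp\!\!\!\perp X_p\mid H_0$. For an admissible function $\varphi$, write $\bar\varphi(j)=\mathbb E[\varphi(j+\sigma\varepsilon)]$. Then

$$\operatorname{Var}\mathbb E[\varphi(Y)\mid X_p]\le\operatorname{Var}\mathbb E[\varphi(Y)\mid H_0]=\big(\mathbb E[\varphi(Y)(2H_0-1)]\big)^2\le\Big(\frac1n\sum_jc_j\bar\varphi(j)\Big)^2. \tag{7}$$

(a) Let $c$ be a vertex of the polytope

$$\Big\{c\in[-1,1]^n:\ \sum_jc_j=0,\ \ \sum_jc_j\bar\varphi_k(j)=0\text{ for }k=1,\dots,d\Big\}.$$

There are $d+1$ equations, so at least $n-d-1\ge1$ coordinates of $c$ equal $\pm1$. In particular $c\neq0$, and (7) shows that $\Phi$ misses $X_p$. The statement about $M_{n-1}$ follows from Theorem 2(a).

(b) First fix $\Phi$. Let $g_1,\dots,g_{d'}$, with $d'\le d$, be an orthonormal basis in $L^2(\mathbb P_Y)$ of the span of its centered components. This basis does not depend on $c$. We have $\sum_j\bar g_k(j)=0$, and $\sum_j\bar g_k(j)^2\le n$ by Jensen's inequality. By (7) and the Cauchy–Schwarz inequality,

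$$\Gamma_p(\Phi)\le\sum_{k=1}^{d'}\Big(\frac1n\sum_jc_j\bar g_k(j)\Big)^2 .$$

Draw $c$ uniformly from the vectors in $\{-1,1\}^n$ of sum zero. Then $\mathbb E[c_jc_l]=-1/(n-1)$ for $j\ne l$, so the $k$-th summand has expectation

$$\frac{1}{n(n-1)}\sum_j\bar g_k(j)^2\le\frac1{n-1}.$$

Averaging also over $\Phi$ and exchanging the two averages, we find a fixed $c$ with $\mathbb E_\Phi[\Gamma_p(\Phi)]\le d/(n-1)$.

For the final claim, note that $\mathbf 1\{X_p\ne0\}=H$ and $|\mathbb P(H=1)-\frac12|\le4m\delta$. Let $\hat J$ be the element of $\{0,\dots,n-1\}$ nearest to $Y$, and predict $H$ by $\mathbf 1\{c_{\hat J}>0\}$. An error requires one of three events:

- $\hat J\ne J$, of probability at most $\mathbb P(|\sigma\varepsilon|\ge\frac12)\le e^{-1/(8\sigma^2)}$;
- $H_0\ne\mathbf 1\{c_J>0\}$, of probability at most $\delta/2+|\{j:|c_j|<1\}|/(2n)$;
- $H\ne H_0$, of probability at most $4m\delta$.

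The set $\{j:|c_j|<1\}$ has at most $d+1$ elements in case (a) and is empty in case (b). ∎

For small noise and $d$ much smaller than $n$, the overlooked feature therefore shares almost a full bit of information with the label.

## 7 Application: Limits of Moment Feature Relevance

Table 1 lists the values and bounds obtained from Theorem 2(b) and Corollary 2.

**Table 1.** Number $D(q,p)$ of moments needed to find all relevant features in model (1).

| | $p=2$ | $p=3$ | $p=4$ | $p=10$ |
|---|---|---|---|---|
| $q=2$ | 2 | 2 | 2 | 2 |
| $q=3$ | 4 | 8 | 16 to 28 | 1024 to 21868 |
| $q=4$ | 6 | 18 | 54 to 78 | 39366 to 327678 |

The choice $d=5$ of [4] is thus always sufficient for binary features in model (1), but it can fail for three ternary features. Dropping strict positivity gives an instance that is easy to check by hand.

*Example 2.* Let $(X_1,X_2)\in\{0,1,2\}^2$ have probability $1/6$ at each diagonal point and $1/12$ at each other point. Put $X_3=\mathbf 1\{X_1=X_2=0\}$ and

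$$Y=\begin{cases}\sqrt{3/2}\,(X_1-X_2)+\varepsilon/\sqrt2,&X_1X_2\ne0,\\ \varepsilon,&X_1X_2=0.\end{cases}$$

As in Theorem 3, $Y$ and $X_3$ are independent given $X_1$, given $X_2$, and given both. The first five moments of $Y$ are $0,1,0,3,0$ under either value of $X_3$. The sixth is $15$ if $X_3=1$ and $14.55$ if $X_3=0$.

Legendre polynomials span the same space as monomials, up to constants, so they fail on the same example. The Fourier transformation used in [4] amounts to ten non-constant real functions. After any fixed rescaling of the label, it can miss a feature among five ternary features (Theorem 3(b)), or among nine if the noise variance is constant (Theorem 4(a)).

The results also apply to importance scores. For the optimal predictor under squared loss, the conditional SAGE value [1] of a feature is a positively weighted sum of its MSE gains over all subsets. It vanishes exactly when the feature is not $\mathbb E$-relevant. Ewald et al. [2] show that a zero value implies irrelevance for the optimal predictor under cross-entropy loss. Corollary 1 gives the same implication under squared loss, provided the noise is additive and independent of the features, and the features are all binary or jointly Gaussian. By Theorem 4, it fails for ternary features even if the value is computed for exponentially many transformed labels.

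## 8 Conclusion

We determined how far a finite number of label transformations can go toward solving the all-relevant problem under Gaussian noise. Two moments are enough for binary and for jointly Gaussian features. With three values per feature, the worst case is exponential in the number of features, also for constant noise variance and arbitrary transformations fixed in advance.

The lower bounds concern weakly relevant features, and they do not cover transformations learned from joint observations of features and label. We have also not determined $D(q,p)$ exactly for $q\ge3$ and $p\ge4$: the base of its exponential growth lies between $q-1$ and $q$. We conjecture that it is $q-1$.
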